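# Robust Markov Decision Processes with Adaptively Collected Observation Histories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiesemann, Kuhn and Rustem construct uncertainty sets for Markov decision processes (MDPs) from the likelihood of a single observation history. The radius of their sets is a $\chi^2$ quantile, which presumes that a stationary policy generated the data. We determine how far this construction extends to history dependent policies. For every fixed finite communicating MDP with an affine parametrisation and an interior true parameter, the smallest likelihood radius that is valid for all policies after $n$ transitions equals
$$D\log\log n+\tfrac{E}{2}\log\log\log n+\mathcal O(1).$$
The integers $D$ and $E$ are determined by the end components of the MDP and by its parametrisation. The $\chi^2$ radius remains asymptotically valid if and only if all stationary state-action distributions have the same Fisher information matrix. If $D\ge1$, a single policy, tailored to the true parameter, drives the coverage of every bounded radius to zero. Deciding whether $D\geq 1$ is strongly $\mathcal{NP}$-hard.

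**Notation** We write $\mathcal M(\mathcal X)$ for the probability simplex on a finite set $\mathcal X$, $|h|$ for the Euclidean norm, and $\|h\|_V:=(h^\top Vh)^{1/2}$ for $V\succeq0$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They never depend on the policy or on the observation length. The relation $V\asymp T$ means $cT\preceq V\preceq CT$. The symbols $\mathcal O_P$ and $o_P$ denote orders in probability. We abbreviate $\rho:=\log\log n$ and assume that $n\ge16$.

## 1 Introduction

A robust MDP protects the decision maker against estimation errors by evaluating each policy under the worst transition kernel in an uncertainty set. The resulting worst-case reward is a statistical guarantee whenever this set contains the true kernel with a prescribed probability $1-\beta$.

Wiesemann, Kuhn and Rustem [16] obtain such sets from one observation history. Their transition probabilities depend affinely on a parameter $\xi$, which lets different states and actions share unknown quantities. They retain the parameters whose log-likelihood lies within a radius $\delta$ of the maximum. By Theorem 5.3 in [16], one half of a $\chi^2$ quantile is an asymptotically correct radius if the history stems from a stationary policy.

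An operator who learns from experience does not follow a stationary policy. Proposition 2.4 in [16] also shows that optimal robust policies may themselves be history dependent. The likelihood region can be computed from such data without any change, because the policy cancels from all likelihood ratios. We ask how large its radius must then be.

The answer depends on the MDP. A policy can stop using an action at a moment when the associated estimation error is unusually large. It may be able to do this several times, on different time scales. However, the dynamics may force it to keep using certain actions, and those actions may correct the error through shared parameters. We identify the quantity that counts how many errors can be preserved at once.

Our results concern a fixed communicating MDP with an interior true parameter. They are as follows.

1. We determine the smallest radius that is valid for all policies, up to an additive constant. The lower bound is attained by one policy for all large $n$ simultaneously. This policy depends on the true parameter, and we show that such a dependence is unavoidable.

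2. We classify all instances. Either the $\chi^2$ radius remains asymptotically valid, or a strictly larger constant is needed, or no constant suffices. Recognising the last case is strongly $\mathcal{NP}$-hard.

3. We construct MDPs in which the reward guarantee itself requires the full radius. The lower bound thus affects the output of the robust policy improvement problem.

The $\chi^2$ limit in [16] builds on Billingsley [2]. The large deviations approach of Li, Kuhn and Sutter [11] also assumes a stationary policy. It is classical that optional stopping invalidates fixed-sample tests [12]. For a single stream of independent observations, the size of this effect is given by the Darling–Erdős theorem [3, 6]. Lai and Wei [9] study asymptotic normality and its failure in adaptive regression, and Zhang, Janson and Murphy [17] exhibit non-normal limits in batched bandits.

The closest upper bounds that we know of are due to Kaufmann and Koolen [7], who pay a multiple of $\log\log n$ for each independently parametrised bandit arm. Kueffner *et al.* [8] develop confidence sequences for MDP verification. For linear models with shared parameters in $\mathbb R^q$, the standard radius has order $q\log n$ [1]. This order is necessary for general adaptive covariates [10], while the iterated logarithm bounds of [15] carry an additional term in the condition number. To our knowledge, matching bounds for a given MDP with shared parameters have not appeared before, even for the leading constant. Our proofs borrow the method of mixtures [13], end components [4], and the grouping of weights at large gaps that is familiar from layered least squares [14].

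Section 2 introduces the model and the integers $D$ and $E$. Sections 3 and 4 prove the upper and lower bounds. Section 5 contains the classification, Section 6 treats the reward guarantee, and Section 7 concludes.

**Remark 1.1 (Finite Horizon MDPs)** *Section 5.2 of [16] joins repeated runs of a finite horizon MDP through a restarting state. The resulting MDP is communicating if every state is reachable, and our results then apply to it.*

## 2 Uncertainty Sets from Adaptive Observation Histories

We first define the radius that we wish to determine. We then introduce the structure that governs its growth.

### 2.1 The Critical Radius

The MDP has $S$ states and $A$ actions, and $\mathcal X:=\mathcal S\times\mathcal A$ is the set of state-action pairs. The initial distribution is fixed. As in [16],
$$p^\xi(\cdot|x)=k_x+K_x\xi\in\mathcal M(\mathcal S)\qquad\text{for }x\in\mathcal X,\ \xi\in\Xi^0,$$
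where $\Xi^0\subset\mathbb R^q$ is compact and convex. We denote the true parameter by $\xi^0$ and set $p_x:=p^{\xi^0}(\cdot|x)$. The following assumptions hold throughout.

**(A1)** $\xi^0\in\operatorname{int}\Xi^0$.

**(A2)** The MDP is communicating, that is, uniformly random actions induce an irreducible Markov chain.

**(A3)** The rows of the matrices $K_x$, $x\in\mathcal X$, span a space of dimension $\kappa>0$.

By (A1), a transition probability that vanishes at $\xi^0$ vanishes on all of $\Xi^0$. We call the other transitions *possible*.

We observe $n$ transitions $(x_t,s_{t+1})$ with $x_t=(s_t,a_t)$, generated by an arbitrary randomised history dependent policy $\pi$. Let $\ell_n$ be the log-likelihood and $\xi^n$ a maximiser of $\ell_n$ over $\Xi^0$. The region (34) of [16] is
$$\{\xi\in\Xi^0:\ \ell_n(\xi)\ge\ell_n(\xi^n)-\delta\}.\tag{1}$$
It contains $\xi^0$ if and only if $\Lambda_n:=\ell_n(\xi^n)-\ell_n(\xi^0)\le\delta$. We define the *critical radius* for $\beta\in(0,1)$ as
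$$\delta_n^*(\beta):=\inf\{\delta:\ \mathbb P^{\xi^0,\pi}(\Lambda_n\le\delta)\ge1-\beta\ \text{ for all policies }\pi\}.$$

For computations, [16] replaces $\ell_n$ in (1) with its second-order Taylor expansion at $\xi^n$. We call the resulting set the *quadratic region*. It contains $\xi^0$ if and only if
$$\widetilde\Lambda_n:=\sum_{t=1}^n\Big(\frac{w_t^2}{2}-w_t\Big)\le\delta,\qquad\text{where}\quad w_t:=\frac{p^{\xi^0}(s_{t+1}|x_t)}{p^{\xi^n}(s_{t+1}|x_t)}-1.$$

The kernel depends only on the orthogonal projection of $\xi$ onto the space in (A3). Projecting $\Xi^0$ onto this space preserves compactness, convexity and (A1). In the proofs, we may therefore assume that $\kappa=q$.

### 2.2 The Information Polytope

For a possible transition, let $g(x,s')\in\mathbb R^q$ be row $s'$ of $K_x$ divided by $p_x(s')$. We have $\sum_{s'}p_x(s')g(x,s')=0$. The Fisher information of the pair $x$ is
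$$J_x:=\sum_{s'}p_x(s')\,g(x,s')g(x,s')^\top,$$
and its range is the row space of $K_x$. The stationary state-action distributions form the polytope
$$\mathcal Y:=\Big\{y\in\mathcal M(\mathcal X):\ \sum_a y_{s'a}=\sum_x y_x\,p_x(s')\ \ \forall s'\in\mathcal S\Big\}.$$
We call $\mathcal J:=\{\sum_xy_xJ_x:y\in\mathcal Y\}$ the *information polytope*. We denote by $\mathcal U$ the family of ranges of the matrices in $\mathcal J$.

**Definition 2.1** *The* depth *$D$ is the largest $d$ for which $\mathcal U$ contains a chain $U_0\subsetneq U_1\subsetneq\dots\subsetneq U_d$. The* excess *$E$ is the largest value of $\dim U_D-\dim U_0$ among the chains with $d=D$. We set*
$$b_n:=D\log\log n+\tfrac E2\log\log\log n.$$

These integers have a combinatorial description. For a nonempty set $F\subseteq\mathcal X$, draw an arc $s\to s'$ for every possible transition $(s,a,s')$ with $(s,a)\in F$. We call $F$ *recurrent* if every arc lies on a directed cycle. A recurrent set whose graph is strongly connected is an *end component*. The recurrent sets are exactly the nonempty unions of end components. Let $U(F)$ be the span of the rows of $K_x$, $x\in F$.

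**Lemma 2.2** *The supports of the elements of $\mathcal Y$ are exactly the recurrent sets. Hence $\mathcal U=\{U(F):F\text{ recurrent}\}$, and $D$ and $E$ are the same for all $\xi^0\in\operatorname{int}\Xi^0$.*

**Proof** For $y\in\mathcal Y$, the flows $y_xp_x(s')$ form a circulation, so every arc with positive flow lies on a cycle. Conversely, uniform randomisation over the actions of an end component induces an irreducible chain on its states. The stationary state-action distribution of this chain has the component as its support, and averaging such distributions yields any union of components. Finally, the range of a sum of positive semidefinite matrices is the sum of their ranges. ∎

The set $\mathcal X$ is recurrent by (A2). Every longest chain therefore ends in $U(\mathcal X)$, which has dimension $\kappa$.

**Example 2.3** *Consider two states and two actions with $p^\xi(1|s,a)=\frac12+\alpha_a\xi$ and $\xi^0=0$. Then $\mathcal J$ is the interval between $4\alpha_1^2$ and $4\alpha_2^2$. We have $D=E=0$ if both slopes are nonzero, and $D=E=1$ if exactly one is zero.*

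**Example 2.4 (No Shared Parameters)** *Assume that only the supports of the distributions $p_x$ are known, as in Example 5.1 of [16], and that each support has at least two elements. The row spaces of the $K_x$ are then nonzero and linearly independent. Chains in $\mathcal U$ thus correspond to chains of nonempty faces of $\mathcal Y$. By (A2), the flow equations have rank $S-1$ and $\mathcal Y$ contains a positive vector, so*
$$D=\dim\mathcal Y=S(A-1).$$
*If all transitions are possible, each vertex of $\mathcal Y$ uses exactly one action in every state, and $E=S(A-1)(S-1)$.*

## 3 An Upper Bound for All Policies

**Theorem 3.1** *For every $\gamma>0$, there is a constant $C$ such that $\mathbb P^{\xi^0,\pi}(\Lambda_n>b_n+C)\le\gamma$ for all policies $\pi$ and all sufficiently large $n$.*

We first replace the likelihood with a quadratic function. We then show that, up to constant factors, its curvature takes only $\mathcal O((\log n)^D)$ different forms.

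### 3.1 Quadratic Approximation

Let $\mathcal H:=\Xi^0-\xi^0$ and $g_t:=g(x_t,s_{t+1})$. Let $N_x$ and $N_{xs'}$ count the occurrences of the pair $x$ and of the transition $(x,s')$. Define
$$L(h):=\sum_{t=1}^n\log(1+g_t^\top h),\qquad Z:=\sum_{t=1}^ng_t,\qquad V:=\sum_xN_xJ_x.$$
Then $L(h)=\ell_n(\xi^0+h)-\ell_n(\xi^0)$. This function is concave, and it attains its maximum $\Lambda_n$ over $\mathcal H$ at $\hat h:=\xi^n-\xi^0$. Under every policy, the $g_t$ are bounded martingale differences. In particular,
$$\mathbb E\,e^{L(h)}=1\qquad\forall h\in\mathcal H.\tag{2}$$

We call a history *$R$-regular* if $|Z|\le R\sqrt n$ and
$$|N_{xs'}-N_xp_x(s')|\le R\sqrt{N_x\log\log(N_x+16)}\qquad\forall x,s'.\tag{3}$$

**Lemma 3.2** *For every $\gamma>0$, there is an $R$ such that the history is $R$-regular with probability at least $1-\gamma$, for all $n$ and all policies.*

**Proof** Draw an independent sequence of successors from $p_x$ for each pair $x$, and reveal its next element whenever $x$ is used. This generates a history with the correct law under every policy. By the law of the iterated logarithm, the smallest $R$ for which (3) holds for all initial segments of these sequences is almost surely finite. Its law does not depend on the policy. The bound on $Z$ follows from $\mathbb E|Z|^2\le Cn$ and Chebyshev's inequality. ∎

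In the rest of this section, constants may depend on $R$, and $n$ is sufficiently large. All estimates are uniform over $R$-regular histories.

**Lemma 3.3** *Every $R$-regular history has the following properties.*

*(a) $|Z^\top h|\le C\sqrt\rho\,\|h\|_V$ for all $h$, and $\|\hat h\|_V\le C\sqrt\rho$.*

*(b) Assume that $V\succeq\rho^4I$, and let $h^*:=V^{-1}Z$. Then $\|h^*\|_V\le C\sqrt\rho$ and*
$$\Lambda_n=\tfrac12Z^\top V^{-1}Z+o(1),\qquad\widetilde\Lambda_n=\Lambda_n+o(1).$$
*Moreover, every $h$ with $\|h-h^*\|_V\le1$ lies in $\mathcal H$ and satisfies $L(h)\ge\Lambda_n-1$.*

**Proof** Every possible transition satisfies $|g(x,s')^\top h|\le C\|h\|_{J_x}$. From (3) we obtain
$$|Z^\top h|=\Big|\sum_{x,s'}\big(N_{xs'}-N_xp_x(s')\big)\,g(x,s')^\top h\Big|\le C\sum_x\sqrt{N_x\rho}\,\|h\|_{J_x}\le C\sqrt\rho\,\|h\|_V.$$
With $u_t:=g_t^\top h$, the same calculation gives
$$\Big|\sum_tu_t^2-\|h\|_V^2\Big|\le C\sqrt\rho\,\|h\|_V\,|h|.\tag{4}$$
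Since $\mathcal H$ is bounded, $\log(1+u_t)\le u_t-cu_t^2$ for $h\in\mathcal H$. Hence $0\le L(\hat h)\le C\sqrt\rho\,\|\hat h\|_V-c\|\hat h\|_V^2$, which proves (a).

For (b), the bound on $h^*$ follows from $\|h^*\|_V^2=Z^\top h^*$ and (a). Consider any $h$ with $\|h\|_V=\mathcal O(\sqrt\rho)$. It satisfies $|h|=\mathcal O(\rho^{-3/2})$ and thus lies in $\mathcal H$. Both the right-hand side of (4) and $\sum_t|u_t|^3$ are $\mathcal O(\rho^{-1/2})$. Taylor's theorem yields
$$L(h)=\tfrac12Z^\top V^{-1}Z-\tfrac12\|h-h^*\|_V^2+o(1).$$
This expansion applies to $\hat h$ and to all $h$ with $\|h-h^*\|_V\le1$, which proves the claims about $\Lambda_n$ and $L$. Finally, for $h=\hat h$ we have $w_t=-u_t/(1+u_t)$ and $\Lambda_n=-\sum_t\log(1+w_t)$. Therefore $|\widetilde\Lambda_n-\Lambda_n|\le C\sum_t|u_t|^3=o(1)$. ∎

### 3.2 Time Scales of an Observation History

A *template* consists of a chain $U_0\subsetneq\dots\subsetneq U_d=\mathbb R^q$ in $\mathcal U$ and powers of two $m_1,\dots,m_d$ with $n\ge m_1\ge\dots\ge m_d\ge1$. Let $\Pi_0$ be the orthogonal projector onto $U_0$, and for $j\geq 1$ let $\Pi_j$ be the one onto $U_j\cap U_{j-1}^\perp$. We refer to a template by its matrix
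$$T:=n\Pi_0+\sum_{j=1}^dm_j\Pi_j.$$

**Lemma 3.4** *Every $R$-regular history has a template with $V+I\asymp T$. Moreover, the set $\mathcal X_0:=\{x:\operatorname{range}J_x\subseteq U_0\}$ satisfies*
$$\sum_{x\in\mathcal X_0}N_xJ_x\succeq cn\Pi_0\qquad\text{and}\qquad N_x\le Cm_1\quad\forall x\notin\mathcal X_0.\tag{5}$$

If $d=0$, then $\mathcal X_0=\mathcal X$, and the second condition is void.

**Proof** Fix a large constant $B$. Sort the numbers $\bar N_x:=\max\{N_x,1\}$ in decreasing order, and cut the list wherever the ratio of two consecutive entries exceeds $B$. Let $F_0\subset\dots\subset F_k=\mathcal X$ be the resulting initial segments, and let $\mu_i$ be the smallest entry in $F_i$. The entries that first appear in $F_i$ lie between $\mu_i$ and $B^{|\mathcal X|}\mu_i$. In particular, $cn\le\mu_0\le n$.

We claim that every $F_i$ is recurrent. For $i=k$, this follows from (A2). For $i<k$, we have $\mu_i>B$, and every pair outside $F_i$ occurs fewer than $\mu_i/B$ times. Let $p_{\min}$ be the smallest positive transition probability. If $B$ is large enough, (3) shows that every possible transition $(x,s')$ with $x=(s,a)\in F_i$ occurs at least $p_{\min}\mu_i/2$ times.

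Suppose that the arc $s\to s'$ of such a transition lies on no cycle in the graph of $F_i$. Then $s$ is outside the set $\mathcal R$ of states reachable from $s'$ in this graph. Each occurrence of $(x,s')$ enters $\mathcal R$, whereas only pairs outside $F_i$ can leave $\mathcal R$. The number of entries exceeds the number of exits by at most one, so
$$p_{\min}\mu_i/2\ \le\ 1+|\mathcal X|\mu_i/B\ \le\ (1+|\mathcal X|)\mu_i/B.$$
This is impossible for large $B$, and the claim follows.

Let $P_i$ be the orthogonal projector onto $U(F_i)\in\mathcal U$, and set $P_{-1}:=0$. There are finitely many sets $F$, and the $\mu_i$ decrease. Hence
$$V+I\ \asymp\ \sum_x\bar N_xJ_x\ \asymp\ \sum_i\mu_i\sum_{x\in F_i}J_x\ \asymp\ \sum_i\mu_iP_i\ \asymp\ \sum_i\mu_i(P_i-P_{i-1}).$$
Delete the indices $i\ge1$ with $P_i=P_{i-1}$, replace $\mu_0$ with $n$, and round the remaining $\mu_i$ down to powers of two. This produces the template.

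The first part of (5) follows from $F_0\subseteq\mathcal X_0$ and $\mu_0\ge cn$. If $x\notin\mathcal X_0$ first appears in $F_i$, then $U(F_i)\ne U_0$, which implies $N_x\le C\mu_i\le 2Cm_1$. ∎

**Proof of Theorem 3.1** Choose $R$ such that the history is $R$-regular with probability at least $1-\gamma/3$. We call a template *principal* if $d=D$ and, in case $D\ge1$,
$$m_1\le n/\rho\qquad\text{and}\qquad m_D\ge\rho^5.$$
There are at most $C(\log n)^D$ principal templates. There are no other templates if $D=0$, and at most $C(\log n)^{D-1}\log\rho$ of them otherwise.

To each template we assign a deterministic set $\mathcal B_T\subseteq\mathcal H$, specified below, and the average
$$\Phi_T:=\frac1{\operatorname{vol}\mathcal B_T}\int_{\mathcal B_T}e^{L(h)}\,dh.$$
We have $\mathbb E\,\Phi_T=1$ by (2). Markov's inequality shows that, with probability at least $1-2\gamma/3$,
$$\sum_{T\text{ principal}}\Phi_T\le C(\log n)^D\qquad\text{and}\qquad\sum_{T\text{ not principal}}\Phi_T\le C(\log n)^{D-1}\log\rho.\tag{6}$$
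It suffices to prove $\Lambda_n\le b_n+C$ for every $R$-regular history that satisfies (6). Let $T$ be the template of such a history, and let $C_1$ be a sufficiently large constant.

*Principal templates.* We set
$$\mathcal B_T:=\{h:\ \|\Pi_0h\|_T\le C_1,\ \ \|(I-\Pi_0)h\|_T\le C_1\sqrt\rho\}.$$
Since $T\succeq\rho^5I$, we have $\mathcal B_T\subseteq\mathcal H$, $V\succeq\rho^4I$ and $V\asymp T$. Since $q-\dim U_0\le E$, the volume of $\mathcal B_T$ is at most $C\rho^{E/2}(\det T)^{-1/2}$.

Let $u:=\Pi_0h^*$. For $x\in\mathcal X_0$, we have $J_xh^*=J_xu$. Applying the Cauchy–Schwarz inequality to the remaining pairs and using (5), we obtain
$$R\sqrt n\,|u|\ \ge\ u^\top Z\ =\ u^\top Vh^*\ \ge\ cn|u|^2-C\sqrt{m_1}\,|u|\,\|h^*\|_V,$$
where the last term is absent if $D=0$. As $\|h^*\|_V\le C\sqrt\rho$ and $m_1\rho\le n$, it follows that $\|\Pi_0h^*\|_T=\sqrt n\,|u|\le C$.

Thus $\mathcal B_T$ contains the ellipsoid $\{h:\|h-h^*\|_V\le1\}$, whose volume is at least $c(\det T)^{-1/2}$. Lemma 3.3 (b) gives $\Phi_T\ge c\rho^{-E/2}e^{\Lambda_n}$. Together with (6), this yields $\Lambda_n\le b_n+C$.

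*Other templates.* Here $D\ge1$. We use the convex set $\mathcal B_T:=\{h\in\mathcal H:\|h\|_T\le C_1\sqrt\rho\}$. It contains $\hat h$ by Lemma 3.3 (a) and the boundedness of $\mathcal H$.

Since $T\succeq I$, there is a constant $c_1>0$ such that $\mathcal E:=\{h:\|h\|_T\le c_1\}$ lies in $\mathcal B_T$ and $|g_t^\top h|\le1/2$ on $\mathcal E$. For $h\in\mathcal E$, Lemma 3.3 (a) and (4) imply
$$L(h)\ge Z^\top h-\sum_t(g_t^\top h)^2\ge-C\sqrt\rho.$$
Let $\theta:=1/(2D)$. By concavity, $L\ge(1-\theta)\Lambda_n-C\sqrt\rho$ on the subset $(1-\theta)\hat h+\theta\mathcal E$ of $\mathcal B_T$. Consequently,
$$\Phi_T\ge c\rho^{-q/2}\exp\big((1-\theta)\Lambda_n-C\sqrt\rho\big).$$
Now (6) gives $(1-\theta)\Lambda_n\le(D-1)\rho+C\sqrt\rho$. As $(D-1)/(1-\theta)\le D-\frac12$, we conclude that $\Lambda_n\le b_n$ for large $n$. ∎

## 4 A Matching Lower Bound

We now show that neither coefficient of $b_n$ can be reduced for any instance.

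**Theorem 4.1** *Assume that $D\ge1$. There is a policy, which depends on $\xi^0$ but not on $n$, under which*
$$\Lambda_n=b_n+\mathcal O_P(1)\qquad\text{and}\qquad\widetilde\Lambda_n=b_n+\mathcal O_P(1).$$
*If $b_n-\delta_n\to\infty$, then under this policy both the region (1) and the quadratic region of radius $\delta_n$ contain $\xi^0$ with probability tending to zero.*

The policy uses a stopping rule that comes within $\mathcal O_P(1)$ of the Darling–Erdős maximum. Define
$$f_k(M):=\log\log M+\tfrac k2\log\log\log M.$$

**Lemma 4.2** *Let $Y_1,Y_2,\ldots$ be independent and identically distributed in $\mathbb R^k$, with mean zero, identity covariance and finite third moment. Set $Q_m:=|Y_1+\dots+Y_m|^2/(2m)$. There are stopping times $\tau_M\in[M,M^2]$ such that $Q_{\tau_M}=f_k(M)+\mathcal O_P(1)$ as the integer $M$ tends to infinity.*

**Proof** See Appendix A. ∎

**Proof of Theorem 4.1** We proceed in four steps.

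*Step 1: Choice of end components.* Fix a chain $U_0\subsetneq\dots\subsetneq U_D=\mathbb R^q$ in $\mathcal U$ with $q-\dim U_0=E$. We claim that there are end components $\mathcal C_0,\dots,\mathcal C_D$ with
$$U_0=U(\mathcal C_0)\qquad\text{and}\qquad U_j=U_{j-1}+U(\mathcal C_j)\quad\text{for }j\ge1.\tag{7}$$
Write $U_j=U(F_j)$ with $F_j$ recurrent. For $j\ge1$, some end component $\mathcal C_j\subseteq F_j$ satisfies $U(\mathcal C_j)\not\subseteq U_{j-1}$. The space $U(F_{j-1}\cup\mathcal C_j)\in\mathcal U$ strictly contains $U_{j-1}$ and lies in $U_j$. It equals $U_j$, because the chain cannot be lengthened. For the same reason, any end component $\mathcal C_0\subseteq F_0$ satisfies $U(\mathcal C_0)=U_0$.

For $j\ge1$, let $\Pi_j$ be the orthogonal projector onto $W_j:=U_j\cap U_{j-1}^\perp$, and let $d_j:=\dim W_j$. Then $\sum_jd_j=E$. Fix a base state of $\mathcal C_j$. A *cycle* starts in this state, randomises uniformly over the actions of $\mathcal C_j$, and ends at the first return. Successive cycles are independent and identically distributed, and their lengths have geometric tails.

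By optional stopping, the sum of $\Pi_jg_t$ over a cycle has mean zero and covariance
$$\Sigma_j=\mathbb E\sum_{t\in\text{cycle}}\Pi_jg_tg_t^\top\Pi_j=\sum_{x\in\mathcal C_j}\nu_x\,\Pi_jJ_x\Pi_j,$$
where $\nu_x>0$ is the expected number of uses of $x$ in a cycle. By (7), $\Sigma_j$ is positive definite on $W_j$. All inverses of $\Sigma_j$ are taken on this space.

*Step 2: The policy.* A *phase of type $j$ and scale $M$* first uses uniformly random actions to travel to the base state of $\mathcal C_j$. It then performs $\tau_M$ cycles, where Lemma 4.2 is applied to the cycle sums of $\Sigma_j^{-1/2}\Pi_jg_t$. The phase is aborted if it reaches $M^3$ steps. This has probability $\mathcal O(1/M)$, since its expected length would otherwise be $\mathcal O(M^2)$.

Let $M_i:=2^{8^i}$, so that $M_{i+1}=M_i^8$. *Campaign* $r=1,2,\ldots$ runs phases of types $j=D,D-1,\dots,1$, in this order, with scales $M_{rD+1-j}$. Its starting time $t_r$ is drawn independently and uniformly from $\{M_{rD}^4+1,\dots,2M_{rD}^4\}$. A campaign lasts at most $DM_{rD}^3$ steps, so campaigns do not overlap.

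Outside the campaigns, the policy travels to $\mathcal C_0$ with uniformly random actions. It then *rests*, which means that it randomises uniformly within $\mathcal C_0$. Replacing the auxiliary randomisation with the conditional action probabilities given the history yields a policy in the usual sense with the same law.

*Step 3: The effect of one campaign.* All orders in this step refer to $r\to\infty$. With probability tending to one, no phase of campaign $r$ is aborted. Let $m_j$ be the number of cycles in its phase of type $j$, and let $z_j$ be the sum of $\Pi_jg_t$ over these cycles. Define
$$h_j:=(m_j\Sigma_j)^{-1}z_j\in W_j\qquad\text{and}\qquad h:=h_1+\dots+h_D.$$
Lemma 4.2 gives
$$\tfrac12z_j^\top h_j=f_{d_j}(M_{rD+1-j})+\mathcal O_P(1)\qquad\text{and}\qquad|h_j|=\mathcal O_P\big(\sqrt{r/m_j}\big).\tag{8}$$
In particular, $h\in\mathcal H$ with probability tending to one. We evaluate $L(h)$ at any time during the rest that follows campaign $r$. The steps up to that time fall into three groups.

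(i) A resting step has $g_t\in U_0$, which is orthogonal to $h$. Its contribution is zero.

(ii) The earlier campaigns and all travelling steps comprise $\mathcal O_P(M_{(r-1)D}^3)$ steps. Since $|h|=\mathcal O_P(\sqrt r\,M_{(r-1)D}^{-4})$, they contribute $o_P(1)$.

(iii) Consider the cycles of type $j$ in campaign $r$, and let $M$ be their scale. Here $g_t\in U_j$, so $g_t^\top h_l=0$ for $l>j$. For $l<j$, we have $|h_l|=\mathcal O_P(\sqrt r\,M^{-4})$, and the phase has at most $M^3$ steps. Replacing $h$ with $h_j$ therefore changes the contribution by $o_P(1)$.

The strong law of large numbers and the law of the iterated logarithm control all numbers of cycles simultaneously. They show that these cycles comprise $\mathcal O_P(m_j)$ steps and satisfy $\sum_t\Pi_jg_tg_t^\top\Pi_j=m_j\Sigma_j+\mathcal O_P(m_j^{2/3})$. Their contribution is thus
$$z_j^\top h_j-\tfrac12m_jh_j^\top\Sigma_jh_j+\mathcal O_P\big(m_j^{2/3}|h_j|^2+m_j|h_j|^3\big)+o_P(1)=\tfrac12z_j^\top h_j+o_P(1).$$

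Throughout the rest after campaign $r$, the statistic $\Lambda$ is therefore bounded below by one random variable $\Gamma_r$ that satisfies
$$\Gamma_r=\sum_{j=1}^Df_{d_j}(M_{rD+1-j})+\mathcal O_P(1).\tag{9}$$

*Step 4: A fixed observation length.* Given a large $n$, define $r$ through $M_{rD}^4<n\le M_{(r+1)D}^4$. At time $n$, campaign $r+1$ has not started. The probability that $t_r$ lies in $[n-(D+1)M_{rD}^3,\,n]$ is $\mathcal O(1/M_{rD})$, and travelling times have geometric tails. With probability tending to one, the policy is therefore resting after campaign $r-1$ or after campaign $r$. In that case, $\Lambda_n\ge\min\{\Gamma_{r-1},\Gamma_r\}$.

Every scale $M$ of these two campaigns satisfies $\log\log M=\log\log n+\mathcal O(1)$. Since $\sum_jd_j=E$, equation (9) yields $\Lambda_n\ge b_n-\mathcal O_P(1)$. Theorem 3.1 supplies the reverse inequality.

It remains to treat $\widetilde\Lambda_n$. By the law of large numbers, with probability tending to one, campaign $r-1$ and the rest before it use each pair of $\mathcal C_0,\dots,\mathcal C_D$ at least $n^c$ times. By (7), this implies $V\succeq\rho^4I$. Lemmas 3.2 and 3.3 (b) then give $\widetilde\Lambda_n=\Lambda_n+o_P(1)$. ∎

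**Remark 4.3** *A data dependent radius $\hat\delta_n$ cannot avoid this bound. If it has asymptotic coverage $1-\beta$ under the policy of Theorem 4.1, then $\mathbb P(\hat\delta_n\ge b_n-\omega_n)\ge1-\beta-o(1)$ for every sequence $\omega_n\to\infty$.*

A confidence region must be valid for each true parameter, so the policy in a counterexample may depend on $\xi^0$. A standard log-concavity argument shows that it has to.

**Proposition 4.4** *Fix any policy, any $n$ and any $\delta\geq 0$. If the true parameter is drawn uniformly from $\Xi^0$, then the region (1) misses it with probability at most $2^qe^{-\delta/2}$.*

**Proof** For each history, concavity of $\ell_n$ and the substitution $\xi\mapsto(\xi+\xi^n)/2$ give
$$\int_{\Xi^0}e^{\ell_n(\xi)}\,e^{[\ell_n(\xi^n)-\ell_n(\xi)]/2}\,d\xi\le\int_{\Xi^0}e^{\ell_n((\xi+\xi^n)/2)}\,d\xi\le2^q\int_{\Xi^0}e^{\ell_n(\xi)}\,d\xi.$$
Summing over all histories shows that $\mathbb E\,e^{\Lambda_n/2}\le2^q$. The assertion follows from Markov's inequality. ∎

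## 5 Classification of the Critical Radius

We combine the two bounds and settle the case $D=0$. We then study the complexity of the resulting classification.

### 5.1 The Three Regimes

Let $\chi$ denote the $(1-\beta)$-quantile of the $\chi^2_\kappa$ distribution. Thus $\chi/2$ is the radius that [16] prescribes when all actions are in use.

**Theorem 5.1** *Under (A1)–(A3), we have for every $\beta\in(0,1)$*
$$\delta_n^*(\beta)=D\log\log n+\tfrac E2\log\log\log n+\mathcal O(1),\tag{10}$$
*where the bounded term depends on the MDP, on $\xi^0$ and on $\beta$. Exactly one of the following cases holds.*

*(a) $\mathcal J$ is a singleton. Then $2\Lambda_n$ converges in distribution to $\chi^2_\kappa$ along every sequence of policies, and $\delta_n^*(\beta)\to\chi/2$.*

*(b) $\mathcal J$ is not a singleton, and $D=0$. Then $\chi/2<\liminf_n\delta_n^*(\beta)\le\limsup_n\delta_n^*(\beta)<\infty$.*

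*(c) $D\ge1$. Then $\delta_n^*(\beta)\to\infty$.*

**Proof** The upper bound in (10) is Theorem 3.1. The lower bound follows from Theorem 4.1 if $D\ge1$, and from $\Lambda_n\ge0$ otherwise. This also proves (c) and the last inequality in (b). In the remaining cases $D=0$, so every matrix in $\mathcal J$ is positive definite.

For (a), let $\mathcal J=\{\Sigma\}$. On $R$-regular histories, the frequencies $N_x/n$ satisfy the equations of $\mathcal Y$ up to $o(1)$. By compactness, their distance from $\mathcal Y$ tends to zero. Hence $V/n\to\Sigma$ in probability along every sequence of policies. The matrix $V$ is the sum of the conditional covariances of the bounded martingale differences $g_t$. The martingale central limit theorem [5, Chapter 3] therefore gives $Z/\sqrt n\to\mathcal N(0,\Sigma)$ in distribution. The claim follows from Lemmas 3.2 and 3.3 (b).

For (b), decompose each $y\in\mathcal Y$ along the strongly connected components of its support. Since $\mathcal J$ is not a singleton, there are two elements $y^1,y^2\in\mathcal Y$ that are supported on end components and have different information matrices $\Sigma_1\ne\Sigma_2$. Let *mode $i$* travel to the support of $y^i$ and then choose action $a$ in state $s$ with probability proportional to $y^i_{sa}$. From any initial state, $m$ steps in mode $i$ satisfy $V/m\to\Sigma_i$ in probability and $Z/\sqrt m\to\mathcal N(0,\Sigma_i)$ in distribution.

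Run mode 1 for $m=\lfloor n/2\rfloor$ steps, and let $z$ be the resulting value of $Z/\sqrt m$. Suppose that mode $i$ is used for the remaining steps. By Lemma 3.3 (b), the limiting conditional coverage of the radius $\chi/2$ is
$$\alpha_i(z):=\mathbb P\big((z+G_i)^\top(\Sigma_1+\Sigma_i)^{-1}(z+G_i)\le\chi\big),\qquad G_i\sim\mathcal N(0,\Sigma_i).$$
Both functions are continuous and have mean $1-\beta$ when $z\sim\mathcal N(0,\Sigma_1)$. Each is the Gaussian measure of a translated bounded ellipsoid, so
$$\lim_{t\to\infty}t^{-2}\log\alpha_i(tz)=-\tfrac12z^\top\Sigma_i^{-1}z.$$
The two functions are therefore different, and one is strictly smaller than the other on some ball.

Choose the mode with the smaller function if $z$ lies in this ball, and the other mode otherwise. The limiting coverage of this two-stage policy is strictly below $1-\beta$. The limit law of $\Lambda_n$ has no atoms, so the same is true for some radius strictly larger than $\chi/2$. ∎

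Example 2.3 exhibits all three cases. Every model of Example 2.4 with $A\ge2$ falls into case (c).

**Remark 5.2 (Optional Stopping)** *To let the operator end the observation early, add a deterministic self-loop action to every state. This adds the zero subspace to $\mathcal U$ and changes nothing else. Equation (10) then holds with $E=\kappa$ and with the depth of the enlarged family.*

### 5.2 Complexity of the Classification

**Theorem 5.3** *Deciding whether the critical radius is unbounded is strongly $\mathcal{NP}$-hard, even if there are three actions and all transitions are possible.*

**Proof** Take a 3-SAT formula in the variables $z_1,\dots,z_v$, and append the clauses $z_i\vee\neg z_i\vee\neg z_i$ for all $i$. For $\xi=(\xi_0,\dots,\xi_v)$, associate the linear form $\xi_i-\xi_0$ with the literal $z_i$, and the form $\xi_i$ with $\neg z_i$.

The states of the MDP are the clauses, and the three actions in a state are its literals. An action with linear form $\psi$ has the transition distribution $\mathrm e/S+\psi(\xi)(\mathrm e_1-\mathrm e_2)$. Here $\mathrm e$ is the all-ones vector, and $\mathrm e_1,\mathrm e_2$ are the first two unit vectors. We set $\Xi^0:=[-1/(4S),1/(4S)]^{v+1}$. Then all transitions are possible, and $\kappa=v+1$.

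A set of pairs is recurrent if and only if it contains an action of every state. Thus $D\ge1$ if and only if we can select one literal from each clause such that the selected forms have a common root $\xi\ne0$.

The appended clauses force such a root to satisfy $\xi_i\in\{0,\xi_0\}$. Hence $\xi_0\ne0$, and $z_i:=\xi_i/\xi_0$ is a satisfying assignment. Conversely, a satisfying assignment $z$ provides the root $(1,z)$. The assertion now follows from Theorem 5.1. ∎

## 6 An Example for the Reward Guarantee

A worst-case reward can be a valid lower bound even if the uncertainty set misses $\xi^0$. We show that this possibility does not, in general, permit a smaller radius.

Fix $q\ge1$ and a discount factor $\lambda\in(0,1)$. Let $\Xi^0:=[-\frac14,\frac14]^q$ and $\xi^0:=0$. The MDP has the actions $0,\dots,q$ and starts in a hub state.

- In the hub, action $0$ stays in the hub. Action $i\ge1$ moves to the state $(i,\sigma)$, $\sigma\in\{-1,1\}$, with probability $\frac12+\sigma\xi_i$.
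- From $(i,\sigma)$, every action moves to the state $\sigma'\in\{-1,1\}$ with probability $\frac12+\sigma'\xi_i$. This transition pays a reward of one if $\sigma'=\sigma$.
- From the states $\pm1$, every action returns to the hub.

All other rewards are zero. The family $\mathcal U$ consists of all coordinate subspaces, so $D=E=q$.

**Proposition 6.1** *Let $z_n^*$ be the optimal worst-case expected total reward of this MDP over the region (1) with radius $\delta_n$. Let $b_n=q\log\log n+\frac q2\log\log\log n$.*

*(a) If $\delta_n-b_n\to\infty$, then the true expected total reward of a robust optimal policy is at least $z_n^*$ with probability tending to one, uniformly over all data generating policies.*

*(b) If $b_n-\delta_n\to\infty$, then there is a data generating policy under which, with probability tending to one, $z_n^*$ exceeds the true expected total reward of every policy. The same holds for the quadratic region.*

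**Proof** Part (a) follows from Theorem 3.1.

For (b), note that the $k$th opportunity for a reward arises no earlier than period $3k-2$, where periods are counted from zero. Under $\xi^0$, each opportunity pays $\frac12$ in expectation. No policy thus earns more than $v^0:=\lambda/[2(1-\lambda^3)]$.

The policy that randomises uniformly over the actions $1,\dots,q$ earns $v^0(1+4|\xi|^2/q)$ under the parameter $\xi$. Its worst-case reward over any nonempty compact set that excludes $0$ is therefore strictly larger than $v^0$. By Theorem 4.1, both regions exclude $0$ with probability tending to one. ∎

## 7 Conclusion

We determined how far the likelihood construction of [16] extends beyond stationary data collection in communicating MDPs. Its $\chi^2$ calibration survives exactly when the information polytope is a single point. In general, the required radius is $D\log\log n+\frac E2\log\log\log n+\mathcal O(1)$, and both coefficients can be read off the known structure of the MDP.

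The results are asymptotic for a fixed instance, and we do not claim that the bounded term is uniform near the boundary of $\Xi^0$. For the quadratic region, the lower bound of Theorem 4.1 holds in full, but we have established the upper bound only on histories with $V\succeq\rho^4I$. Finally, Section 6 shows that some reward guarantees require the full radius. Other reward functions may admit smaller ones.

## A Proof of Lemma 4.2

We use the multivariate Darling–Erdős theorem of Horváth [6]. In this appendix, $\Gamma$ denotes the gamma function.

**Theorem A.1** *Under the assumptions of Lemma 4.2, the random variable*
$$\sqrt{2\log\log M}\,\max_{m\le M}\sqrt{2Q_m}-\Big(2\log\log M+\tfrac k2\log\log\log M-\log\Gamma(k/2)\Big)$$
*converges in distribution, as $M\to\infty$, to the law with distribution function $t\mapsto\exp(-e^{-t})$.*

For $0<a<b$, define
$$\Delta(b):=\max_{m\le M^b}Q_m-f_k(M)\qquad\text{and}\qquad\Delta(a,b):=\max_{M^a<m\le M^b}Q_m-f_k(M).$$
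Let $\zeta(y):=e^{-y}/\Gamma(k/2)$. Solving for the maximum in Theorem A.1, squaring, and using $f_k(M^b)=f_k(M)+\log b+o(1)$, we obtain
$$\lim_{M\to\infty}\mathbb P(\Delta(b)\le y)=e^{-b\zeta(y)}.\tag{11}$$

**Lemma A.2** *For all $0<a<b$ and $y\in\mathbb R$, we have $\limsup_M\mathbb P(\Delta(a,b)\le y)\le e^{-(b-a)\zeta(y)}$.*

**Proof** Fix $a'\in(0,a)$ and $y'>y$. The sum of the first $\lfloor M^{a'}\rfloor$ vectors is $\mathcal O_P(M^{a'/2})$, and $\max_{m\le M^b}Q_m=\mathcal O_P(\log\log M)$. Replacing these vectors with zero therefore changes $\Delta(a,b)$ by $o_P(1)$. It also makes $\Delta(a,b)$ independent of $\Delta(a')$. Hence
$$\begin{aligned}
\mathbb P(\Delta(a')\le y')\,\mathbb P(\Delta(a,b)\le y)&\le\mathbb P\big(\Delta(a')\le y',\ \Delta(a,b)\le y'\big)+o(1)\\
&\le\mathbb P(\Delta(b)\le y')+\mathbb P\big(\Delta(a')\le y'<\Delta(a)\big)+o(1).
\end{aligned}$$
By (11), the first factor on the left tends to $e^{-a'\zeta(y')}$, and the last line tends to $e^{-b\zeta(y')}+e^{-a'\zeta(y')}-e^{-a\zeta(y')}$. The assertion follows as $a'\uparrow a$ and $y'\downarrow y$. ∎

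**Proof of Lemma 4.2** For $i=1,2,\ldots$, let window $i$ be the interval $(M^{2-1/i},\,M^{2-1/(i+1)}]$. Define $\tau_M$ as the first integer $m$ that lies in some window $i$ and satisfies $Q_m\ge f_k(M)-i$. Set $\tau_M:=M^2$ if there is no such integer.

The thresholds decrease with $i$. If the threshold is met anywhere in window $i$, then $Q_{\tau_M}\ge f_k(M)-i$. Lemma A.2 therefore gives
$$\limsup_{M\to\infty}\mathbb P\big(Q_{\tau_M}<f_k(M)-i\big)\le\exp\Big(-\frac{e^i}{i(i+1)\,\Gamma(k/2)}\Big),$$
and the right-hand side tends to zero as $i\to\infty$. Conversely, $Q_{\tau_M}-f_k(M)\le\Delta(2)=\mathcal O_P(1)$ by (11). ∎
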